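\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\diag}{diag}

\title{Stagnation of block GMRES over several iterations\\
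and a sharp splitting theorem for block FOM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study block GMRES and block FOM, in exact arithmetic, for a nonsingular
system with $L$ right-hand sides. Soodhalter related stagnation of block GMRES at
one iteration to the rank of the block FOM matrix. We extend this relationship to
any window of consecutive iterations and make it quantitative, allowing singular
projected matrices and breakdown of the block Arnoldi process with removal of
dependent vectors. In particular, for each $k$ the linear combinations of the
right-hand sides split into a direct sum of $k+1$ subspaces, one for each
iteration $j\le k$, with the following property. For every combination, the $j$th
block FOM residual of its $j$th component is at most $\sqrt{k+1}$ times the $k$th
block GMRES residual of the whole combination. This constant is optimal for every
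$L$, and the case $L=1$ is the near-optimality theorem of Chen and Meurant. The
sum of the components is an approximation within a factor $\sqrt{k^2+1}$ of block
GMRES for all combinations at once. The latter factor is also independent of $L$,
but we do not claim that it is optimal.
\end{abstract}

\noindent\textbf{Key words.} Block Krylov subspace methods, GMRES, FOM,
stagnation, near-optimality

\noindent\textbf{AMS subject classifications.} 65F10, 15A60

\section{Introduction}\label{sec.intro}
The methods GMRES \cite{SS} and FOM \cite{Saad} approximate the solution of
$Ax=b$ from the same Krylov subspace, the former by minimizing the residual and
the latter by a Galerkin condition. Brown \cite{Brown} proved that GMRES
stagnates exactly when the FOM iterate fails to exist; quantitative and geometric
versions are given in \cite{CG,EE}. Chen and Meurant \cite{CM} deduced that FOM
cannot be poor at every iteration if GMRES converges, because the residuals
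satisfy the sharp inequality
\begin{equation}\label{eq.CM}
 \min_{0\le j\le k}\|r_j^{(F)}\|\le\sqrt{k+1}\,\|r_k^{(G)}\|.
\end{equation}

Here we consider the block versions of the two methods, applied to
\begin{equation}\label{eq.AXB}
 AX=B,\qquad A\in\C^{n\times n}\text{ nonsingular},\qquad B\in\C^{n\times L}.
\end{equation}
Soodhalter \cite{Sood} showed that the rank of the block FOM matrix determines
in how many directions block GMRES advances at that iteration. When this matrix is
nonsingular and no breakdown has occurred, he also expressed the block GMRES
iterate through the block FOM iterate. Kub\'inov\'a and Soodhalter \cite{KS} then
obtained a block peak--plateau identity for the residuals. These results do not
provide a good Galerkin approximation whenever block GMRES has converged. The
difficulty is that different linear combinations of the right-hand sides can
stagnate at different iterations, so that every block FOM iterate is spoiled.

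We show that the remedy is to stop different combinations at different
iterations. Our main result, Theorem~\ref{thm.main}, treats an arbitrary window
of iterations. For a window of length one it reduces to the rank theorem of
\cite{Sood}, together with a formula for the block FOM residual. For the window
$0,\dots,k$ it gives complementary projectors $\Omega_0,\dots,\Omega_k$ on $\C^L$
such that the $j$th Galerkin equations are solvable on the range of $\Omega_j$
and the block residuals satisfy
\begin{equation}\label{eq.intro}
 \max_{0\le j\le k}\|F_j^{(F)}\Omega_ju\|\le\sqrt{k+1}\,\|F_k^{(G)}u\|
 \qquad\text{for all }u\in\C^L.
\end{equation}
If $L=1$, then one projector equals $1$ and the others vanish, which gives
\eqref{eq.CM}. Thus the scalar constant survives for every block size. No
assumption is made on the ranks of the block FOM matrices or of the Arnoldi
blocks.

Section~\ref{sec.background} recalls the two methods and the closest known
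results. Section~\ref{sec.main} contains the main theorem and its consequences.
The examples in Section~\ref{sec.examples} establish sharpness and show why a
splitting is needed, and Section~\ref{sec.conclusions} lists what remains open.

Arithmetic is exact throughout. We write $\|\cdot\|$ for the Euclidean or
spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\cR(\cdot)$,
$\cN(\cdot)$, $(\cdot)^\dagger$ for range, null space and Moore--Penrose inverse.
The orthogonal projector onto a subspace $\mathcal X$ is $P_{\mathcal X}$, and
$\mathcal X\ominus\cY$ is the orthogonal complement of $\cY$ in $\mathcal X$.
Direct sums and projectors need not be orthogonal unless we say so.

\section{Background}\label{sec.background}
We first describe the methods in a form that remains valid after a breakdown, and
then state the results that we extend.

\subsection{Block Krylov subspaces}
Let $X_0$ be an initial approximation and $F_0=B-AX_0$. The block Krylov
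subspaces are the nested spaces
\begin{equation}\label{eq.krylov}
 \K_0=\{0\},\qquad \K_{j+1}=\cR(F_0)+A\K_j .
\end{equation}
The block Arnoldi process, with dependent vectors removed, produces an orthonormal
basis $W_j=[V_1,\dots,V_j]$ of $\K_j$. Replacement of dependent vectors is treated
in Section~\ref{sec.replace}. We set
\[
 H_j=W_j^*AW_j,\qquad \cE_j=\K_{j+1}\ominus\K_j=\cR(V_{j+1}),\qquad
 \ell_j=\dim\cE_j\le L,
\]
and say that there is no breakdown through iteration $j$ if $\ell_j=L$.

Both methods add to $X_0$ a correction whose columns lie in $\K_j$. Block GMRES
minimizes each column of the residual, so its iterate $X_j^{(G)}$ has residual
$F_j^{(G)}=(I-P_{A\K_j})F_0$. By \eqref{eq.krylov} and the nonsingularity of $A$,
\begin{equation}\label{eq.M}
 \cM_j:=\cR(F_j^{(G)})=\K_{j+1}\ominus A\K_j,\qquad \dim\cM_j=\ell_j .
\end{equation}
Block FOM requires the residual to be orthogonal to $\K_j$. If $H_j$ is
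nonsingular, this gives $X_j^{(F)}=X_0+W_jH_j^{-1}W_j^*F_0$, with residual
$F_j^{(F)}$. At iteration $0$ both iterates equal $X_0$. We call $u\in\C^L$ a
\emph{direction}; it stands for the system $Ax=Bu$.

\subsection{Known relationships between the two methods}
The following statement summarizes the main results of \cite{Sood}.

\begin{theorem}[Soodhalter]\label{thm.sood}
Suppose that there is no breakdown through iteration $j$. Then
$\rank H_j=(j-1)L+r$ if and only if the component of $X_j^{(G)}-X_{j-1}^{(G)}$ in
$\cR(V_j)$ has rank $r$. If $H_j$ is nonsingular, then for some nonsingular
$\Gamma\in\C^{L\times L}$,
\[
 X_j^{(G)}=X_j^{(F)}\,\Gamma^{-1}\cC^2\Gamma+X_{j-1}^{(G)}\,\Gamma^{-1}\cS^2\Gamma,
\]
where the diagonal matrices $\cC$ and $\cS$ hold the cosines and sines of the
principal angles between $\cM_{j-1}$ and $A\K_j$.
\end{theorem}

For the residuals, \cite[Proposition~3.2]{KS} gives
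\begin{equation}\label{eq.KS}
 \bigl(F_k^{(G)*}F_k^{(G)}\bigr)^{-1}
 =\sum_{j=0}^k\bigl(F_j^{(F)*}F_j^{(F)}\bigr)^{-1}
\end{equation}
when there is no breakdown and all $H_j$ are nonsingular. That paper also states
a version with pseudoinverses for singular $H_j$, and stagnation in a given
direction is studied for the restarted method in \cite{Sood25}. When $L=1$, one
obtains \eqref{eq.CM} by selecting the largest term in \eqref{eq.KS}. A sum of
positive definite matrices need not have a largest term, and we need a substitute
for that step.

\section{Main Results}\label{sec.main}
As in \cite{Brown,Sood,KS}, we extend block FOM to singular $H_j$ by least
squares. We choose among the least-squares solutions in a different way.

\begin{definition}\label{def.fom}
For $u\in\C^L$, consider the vectors $t\in\K_j$ that minimize
$\|P_{\K_j}(F_0u-At)\|$, and take the one for which $\|F_0u-At\|$ is least. The
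\emph{generalized block FOM iterate} is given by $X_j^{(F)}u=X_0u+t$, and
$F_j^{(F)}=B-AX_j^{(F)}$. The space of \emph{solvable directions} at iteration
$j$ is
\[
 \cD_j=\{u\in\C^L:\ \cE_j\cap(F_0u+A\K_j)\ne\emptyset\}.
\]
\end{definition}

The first minimizers form the set $W_jH_j^\dagger W_j^*F_0u+W_j\cN(H_j)$. Since
$A$ is injective, the second minimizer is unique and linear in $u$. For
nonsingular $H_j$ it gives the usual iterate.

All residuals at iteration $j$ lie in $\K_{j+1}$. Hence $u\in\cD_j$ exactly when
the Galerkin equations $H_jy=W_j^*F_0u$ have a solution, and in that case
\begin{equation}\label{eq.shortest}
 F_j^{(F)}u\ \text{ is the shortest vector in }\ \cE_j\cap(F_0u+A\K_j).
\end{equation}
Our residual bounds apply $F_j^{(F)}$ only to directions in $\cD_j$, so they
concern true Galerkin solutions.

\begin{definition}
A \emph{window} of length $m=k-i$ is a set $J=\{i+1,\dots,k\}$ with $-1\le i<k$.
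We write
\[
 \cD_J=\sum_{j\in J}\cD_j,\qquad
 \cE_J=\bigoplus_{j\in J}\cE_j=\K_{k+1}\ominus\K_{i+1}.
\]
A \emph{splitting} over $J$ is a direct sum decomposition
$\cD_J=\bigoplus_{j\in J}\cU_j$ with $\cU_j\subseteq\cD_j$; zero summands are
allowed. Let $\Omega_j:\cD_J\to\cU_j$ be the associated projectors. If
$\cD_J=\C^L$, the \emph{split block FOM approximation} and its residual are
\[
 X^{(S)}=\sum_{j\in J}X_j^{(F)}\Omega_j,\qquad
 F^{(S)}=B-AX^{(S)}=\sum_{j\in J}F_j^{(F)}\Omega_j .
\]
\end{definition}

Thus $X^{(S)}$ is determined by $L$ Galerkin solutions, one for each vector of a
basis of $\C^L$, each taken at its own iteration.

\subsection{Block FOM residuals over a window}
Fix a window $J$. For $u\in\C^L$ let
\[
 \cZ(u)=\cE_J\cap(F_0u+A\K_k),\qquad \tau(u)=\min_{z\in\cZ(u)}\|z\|,
\]
where $\tau(u)$ is defined if $\cZ(u)\neq\emptyset$. We first describe these
objects in terms of block FOM.

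\begin{lemma}\label{lem.lift}
\begin{enumerate}
\item[(a)] There are linear maps $\Lambda_j:\cE_j\to\cD_j$ such that
$z\in F_0\Lambda_jz+A\K_j$ and $\|F_j^{(F)}\Lambda_jz\|\le\|z\|$ for all
$z\in\cE_j$.
\item[(b)] We have $\cN(F_k^{(G)})\subseteq\cD_k$, and $F_k^{(F)}$ vanishes on
$\cN(F_k^{(G)})$.
\item[(c)] Let $z_j\in\cE_j$ for $j\in J$. Then $\sum_j z_j\in\cZ(u)$ if and only
if $u-\sum_j\Lambda_jz_j\in\cN(F_k^{(G)})$.
\item[(d)] The set $\cZ(u)$ is nonempty if and only if $u\in\cD_J$, and then
\begin{equation}\label{eq.parallel}
 \tau(u)^2=\min\Bigl\{\sum_{j\in J}\|F_j^{(F)}u_j\|^2:\
 u=\sum_{j\in J}u_j,\ u_j\in\cD_j\Bigr\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq.krylov}, each vector $z$ of a basis of $\cE_j$ has the form $F_0u+At$
with $t\in\K_j$. Set $\Lambda_jz=u$ and extend linearly. Then every $z\in\cE_j$
lies in $\cE_j\cap(F_0\Lambda_jz+A\K_j)$, and (a) follows from
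\eqref{eq.shortest}.

Next, $v\in\cN(F_k^{(G)})$ if and only if $F_0v\in A\K_k$. For such $v$ we have
$0\in\cE_k\cap(F_0v+A\K_k)$, which gives (b). Part (c) holds because
$\sum_jz_j-F_0\sum_j\Lambda_jz_j\in A\K_k$ by (a).

If $u=\sum_ju_j$ with $u_j\in\cD_j$, then $\sum_jF_j^{(F)}u_j\in\cZ(u)$, and the
terms of this sum are orthogonal. Conversely, let $\sum_jz_j\in\cZ(u)$ and
$v=u-\sum_j\Lambda_jz_j$. Put $u_j=\Lambda_jz_j$ for $j<k$ and
$u_k=\Lambda_kz_k+v$. By (a)--(c), $u_j\in\cD_j$ and
$\|F_j^{(F)}u_j\|\le\|z_j\|$. This proves (d).
\end{proof}

\subsection{Principal angles and the progress of block GMRES}
We now describe the same objects in terms of block GMRES. If $i=-1$, then
$\cZ(u)=F_0u+A\K_k$, and therefore
\begin{equation}\label{eq.taufull}
 \cD_J=\C^L,\qquad \tau(u)=\|F_k^{(G)}u\|\qquad\text{for }J=\{0,\dots,k\}.
\end{equation}
In this case \eqref{eq.parallel} is a variational form of \eqref{eq.KS}.

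For $i\ge0$ we use principal angles, as was done for one iteration in
\cite{EE,Sood}. Choose a matrix $N$ whose columns are an orthonormal basis of
$\cM_i$ and for which
\begin{equation}\label{eq.angles}
 N^*P_{A\K_k}N=\cC^2,\qquad \cC=\diag(c_a),\quad \cS=\diag(s_a),
\end{equation}
where $c_a=\cos\theta_a$, $s_a=\sin\theta_a$ and $\theta_a\in[0,\pi/2]$ for
$1\le a\le\ell_i$. The $\theta_a$ are the principal angles between $\cM_i$ and
$A\K_k$. By \eqref{eq.M}, $F_i^{(G)}=N\Gamma$ with $\Gamma\in\C^{\ell_i\times L}$
of full row rank.

\begin{lemma}\label{lem.angles}
Let $i\ge0$, $u\in\C^L$ and $\gamma=\Gamma u$. Then
$\rank(X_k^{(G)}-X_i^{(G)})=\rank\cC$ and $\|F_k^{(G)}u\|=\|\cS\gamma\|$.
Moreover, $u\in\cD_J$ if and only if $\gamma_a=0$ whenever $c_a=0$, and then
\begin{equation}\label{eq.tan}
 \tau(u)^2=\sum_{a:\,c_a>0}|\gamma_a|^2\tan^2\theta_a .
\end{equation}
\end{lemma}

\begin{proof}
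Let $P=P_{A\K_k}$ and $G=(I-P)N$, so that $G^*G=N^*G=\cS^2$. Since
$A\K_i\subseteq A\K_k$,
\begin{equation}\label{eq.update}
 F_k^{(G)}=G\Gamma,\qquad A(X_k^{(G)}-X_i^{(G)})=PN\Gamma .
\end{equation}
This proves the first two claims and shows that $\cR(G)=\cM_k$. By \eqref{eq.M},
a vector $z\in\K_{k+1}$ therefore lies in $F_0u+A\K_k$ if and only if
$G^*z=G^*F_k^{(G)}u=\cS^2\gamma$.

The space $\K_{i+1}$ is the orthogonal sum of $A\K_i$ and $\cM_i$, and the columns
of $G$ are orthogonal to $A\K_i$. Hence $P_{\K_{i+1}}G=NN^*G=N\cS^2$. It follows
that
\[
 \widehat G:=P_{\cE_J}G=G-N\cS^2,\qquad
 \widehat G^*\widehat G=\cS^2-\cS^4=\cS^2\cC^2 .
\]
Thus $\cZ(u)$ consists of the $z\in\cE_J$ with $\widehat g_a^{\,*}z=s_a^2\gamma_a$
for all $a$, where the columns $\widehat g_a\in\cE_J$ of $\widehat G$ are
orthogonal and have norms $s_ac_a$. If $s_a=0$, the $a$th equation is void. If
$c_a=0$, it reads $\gamma_a=0$. Each remaining equation contributes
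$s_a^4|\gamma_a|^2/(s_ac_a)^2$ to the squared norm of the shortest solution.
Lemma~\ref{lem.lift}(d) completes the proof.
\end{proof}

For a window of length one we can identify the iterates themselves. The next
theorem extends the rank statement and the formula of Theorem~\ref{thm.sood} to
all cases of breakdown and singularity.

\begin{theorem}\label{thm.onestep}
Let $j\ge1$, and let $N,\cC,\Gamma$ be as above with $i=j-1$ and $k=j$. Then
\[
 \dim\cN(H_j)=\codim\cD_j=\rank F_{j-1}^{(G)}-\rank(X_j^{(G)}-X_{j-1}^{(G)}),
\]
and
\begin{equation}\label{eq.onestep}
 X_j^{(G)}=X_j^{(F)}\,\Gamma^\dagger\cC^2\Gamma
 +X_{j-1}^{(G)}\,(I-\Gamma^\dagger\cC^2\Gamma).
\end{equation}
\end{theorem}

\begin{proof}
The space $A\K_j\ominus A\K_{j-1}$ has the same dimension as $\cM_{j-1}$. Let the
columns of $Q$ be an orthonormal basis of it. Then $P_{A\K_j}N=QQ^*N$, so
$(Q^*N)^*(Q^*N)=\cC^2$. By the polar decomposition we may choose $Q$ with
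$Q^*N=\cC$. Then $P_{\K_j}Q=NN^*Q=N\cC$ and $(Q-N\cC)^*(Q-N\cC)=\cS^2$.

Each vector of $A\K_j$ is uniquely of the form $Q\eta+w$ with $w\in A\K_{j-1}$,
and its projection onto $\K_j$ is the orthogonal sum $N\cC\eta+w$. Hence
$\dim\cN(H_j)=\dim\cN(\cC)$.

With $\gamma=\Gamma u$, the elements of $F_0u+A\K_j$ are the vectors
$f=N\gamma-Q\eta-w$, and
\[
 \|P_{\K_j}f\|^2=\|\gamma-\cC\eta\|^2+\|w\|^2,\qquad
 \|(I-P_{\K_j})f\|=\|\cS\eta\| .
\]
So $u\in\cD_j$ if and only if $\gamma\in\cR(\cC)$, which gives
$\codim\cD_j=\dim\cN(\cC)$. The first minimization in Definition~\ref{def.fom}
forces $w=0$ and $\eta_a=\gamma_a/c_a$ for $c_a>0$. The second forces $\eta_a=0$
for $c_a=0$. Together with \eqref{eq.update}, this yields
\[
 A(X_j^{(F)}-X_{j-1}^{(G)})=Q\cC^\dagger\Gamma,\qquad
 A(X_j^{(G)}-X_{j-1}^{(G)})=Q\cC\Gamma .
\]
The second matrix has the rank of $\cC$. Since $\Gamma\Gamma^\dagger=I$, it equals
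the first matrix times $\Gamma^\dagger\cC^2\Gamma$, and \eqref{eq.onestep}
follows.
\end{proof}

\subsection{Selecting subspaces of the Arnoldi blocks}
The next lemma replaces the selection of a largest term in \eqref{eq.KS}. It uses
the maximal volume argument behind Auerbach's lemma \cite{LT} and pseudoskeleton
approximation \cite{GTZ}. Applied to the individual Arnoldi vectors of a window of
length $m$, that argument gives the factor $\sqrt{(m-1)L^2+1}$. We maximize
instead over all vectors in each block. The maximizer can then be rotated within a
block, which turns bounds on matrix entries into bounds on spectral norms of whole
blocks.

\begin{lemma}\label{lem.select}
Let $\cE=\bigoplus_{j\in J}\cE_j$ be an orthogonal sum of $m$ subspaces of $\C^n$,
and let $P_j=P_{\cE_j}$. Let $\cY\subseteq\cE$ be a subspace of dimension $r\ge1$,
and let $\mu_j>0$ satisfy $\sum_j\mu_j^{-2}\le1$. There are subspaces
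$\cE_j'\subseteq\cE_j$ such that $\cE'=\bigoplus_j\cE_j'$ is a complement of
$\cE\ominus\cY$ in $\cE$, and the projector $\Pi:\cE\to\cE$ onto $\cE'$ along
$\cE\ominus\cY$ satisfies
\begin{equation}\label{eq.rows}
 \|P_j\Pi\|\le\mu_j\qquad(j\in J).
\end{equation}
If all $\mu_j$ equal $\sqrt m$, then in addition
\begin{equation}\label{eq.Pi}
 \|\Pi\|^2\le2+(m-2)\min\{m,r\},\qquad \|\Pi\|_F^2\le mr .
\end{equation}
\end{lemma}

\begin{proof}
Let the columns of $Y$ be an orthonormal basis of $\cY$, and let
$\mathcal B=\bigcup_j\{b\in\cE_j:\|b\|\le\mu_j\}$. Choose
$b_1,\dots,b_r\in\mathcal B$ to maximize
\[
 \Delta=\bigl|\det\bigl(Y^*[b_1,\dots,b_r]\bigr)\bigr| .
\]
The maximum exists and is positive, since $\mathcal B$ is compact and spans $\cE$.
Let $\cE_j'$ be the span of those $b_a$ that lie in $\cE_j$. Then $Y^*$ maps
$\cE'$ bijectively onto $\C^r$. So $\cE'$ is a complement of $\cE\ominus\cY$, and
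\begin{equation}\label{eq.Piformula}
 \Pi=[b_1,\dots,b_r]\bigl(Y^*[b_1,\dots,b_r]\bigr)^{-1}Y^* .
\end{equation}

Replace the vectors that lie in $\cE_j$ by any orthogonal basis of $\cE_j'$ whose
members have norm $\mu_j$. The old vectors arise from the new ones through a
square matrix with columns of norm at most one. By Hadamard's inequality, its
determinant has modulus at most one. Hence $\Delta$ does not decrease, and
\emph{every} choice of such bases is a maximizer. All these choices give the same
$\Pi$.

Fix a unit vector $v\in\cE_j'$ and choose the bases so that $b_1=\mu_jv$. Let
$f\in\mathcal B$. The $b_a$ are now orthogonal, so the coefficient of $b_1$ in
$\Pi f$ is $v^*\Pi f/\mu_j$. By \eqref{eq.Piformula}, Cramer's rule and
maximality,
\[
 \frac{|v^*\Pi f|}{\mu_j}
 =\frac{|\det(Y^*[f,b_2,\dots,b_r])|}{\Delta}\le1 .
\]
Since $v$ and $f$ were arbitrary and $P_j\Pi$ maps into $\cE_j'$, we obtain
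\begin{equation}\label{eq.blocks}
 \|P_j\Pi P_l\|\le\mu_j/\mu_l\qquad(j,l\in J).
\end{equation}
Therefore $\|P_j\Pi\|^2\le\sum_l\|P_j\Pi P_l\|^2\le\mu_j^2$, which is
\eqref{eq.rows}.

Now let $\mu_j=\sqrt m$ for all $j$. The operator $P_j\Pi$ has rank $\dim\cE_j'$,
so $\|\Pi\|_F^2=\sum_j\|P_j\Pi\|_F^2\le mr$. The operator $P_j\Pi P_j$ is a
projector onto $\cE_j'$ of norm at most one, hence the orthogonal projector. Write
$\Pi=P_{\cE'}+R$. Then $RP_{\cE'}=0$, so
\[
 \Pi\Pi^*=P_{\cE'}+RR^*,\qquad \|\Pi\|^2\le1+\|R\|^2 .
\]
The block $P_jRP_l$ vanishes if $j=l$ or $\cE_j'=\{0\}$, and otherwise has norm at
most one. If $m=1$, then $R=0$ and we are done.

Let $m\ge2$ and let $x\in\cE$ be a unit vector. Put $\xi_j=\|P_jx\|$ if
$\cE_j'\ne\{0\}$ and $\xi_j=0$ otherwise, and let $\sigma=\sum_j\xi_j$. At most
$\min\{m,r\}$ of the $\xi_j$ are nonzero, so $\sigma^2\le\min\{m,r\}$. Hence
\[
 \|R^*x\|^2\le\sum_{l\in J}(\sigma-\xi_l)^2
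 =(m-2)\sigma^2+\sum_{l\in J}\xi_l^2\le(m-2)\min\{m,r\}+1 .\qedhere
\]
\end{proof}

\subsection{The splitting theorem}
We can now prove the main result. Recall that $\tau(u)$ is determined by block
GMRES alone, through \eqref{eq.taufull} if $i=-1$ and through \eqref{eq.tan} if
$i\ge0$.

\begin{theorem}\label{thm.main}
Let $A$ be nonsingular, let $F_0\in\C^{n\times L}$ be arbitrary, and let
$J=\{i+1,\dots,k\}$ be a window of length $m$.
\begin{enumerate}
\item[(I)] If $i\ge0$, then
$\rank(X_k^{(G)}-X_i^{(G)})=\rank F_i^{(G)}-\codim\cD_J$.
\item[(II)] For any $\mu_j>0$ with $\sum_{j\in J}\mu_j^{-2}\le1$, there is a
splitting over $J$ such that
\begin{equation}\label{eq.main}
 \|F_j^{(F)}\Omega_ju\|\le\mu_j\,\tau(u)
 \qquad\text{for all }u\in\cD_J\text{ and }j\in J .
\end{equation}
\item[(III)] If all $\mu_j$ equal $\sqrt m$, the splitting in \textup{(II)} can be
chosen so that also
\begin{equation}\label{eq.sum}
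 \tau(u)\le\Bigl\|\sum_{j\in J}F_j^{(F)}\Omega_ju\Bigr\|
 \le\sqrt{2+(m-2)\min\{m,L\}}\;\tau(u)\qquad\text{for all }u\in\cD_J .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\Gamma$ has full row rank, Lemma~\ref{lem.angles} gives
$\codim\cD_J=\ell_i-\rank\cC$. This proves (I).

Let $\cY=\cE_J\ominus(\cE_J\cap A\K_k)$. For $u\in\cD_J$, the set $\cZ(u)$ is a
coset of $\cE_J\cap A\K_k$. It meets $\cY$ in a single point $z(u)$, which depends
linearly on $u$ and has norm $\tau(u)$. By Lemma~\ref{lem.lift}(c), every vector of
$\cE_J$ lies in some $\cZ(u)$. So $u\mapsto z(u)$ maps $\cD_J$ onto $\cY$, and
$r=\dim\cY\le L$.

Take $\cE_j'$ and $\Pi$ from Lemma~\ref{lem.select}; if $r=0$, take
$\cE_j'=\{0\}$ and $\Pi=0$. Since $\cE'$ is a complement of $\cE_J\cap A\K_k$ in
$\cE_J$,
\begin{equation}\label{eq.unique}
 \cZ(u)\cap\cE'=\{\Pi z(u)\}\qquad(u\in\cD_J).
\end{equation}
Define
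\[
 \cU_j=\Lambda_j\cE_j'\quad(j\in J,\ j<k),\qquad
 \cU_k=\Lambda_k\cE_k'+\cN(F_k^{(G)}).
\]
Then $\cU_j\subseteq\cD_j$ by Lemma~\ref{lem.lift}(a),(b). By
Lemma~\ref{lem.lift}(c) and \eqref{eq.unique}, each $u\in\cD_J$ has exactly one
representation
\[
 u=\sum_{j\in J}\Lambda_jz_j+v,\qquad z_j\in\cE_j',\quad v\in\cN(F_k^{(G)}),
\]
and in it $z_j=P_j\Pi z(u)$. So the $\cU_j$ form a splitting, with
$\Omega_ju=\Lambda_jz_j$ for $j<k$ and $\Omega_ku=\Lambda_kz_k+v$. Using
Lemma~\ref{lem.lift}(a),(b) once more, we get
\[
 \|F_j^{(F)}\Omega_ju\|\le\|P_j\Pi z(u)\|\le\mu_j\tau(u),
\]
which is (II).

The vectors $F_j^{(F)}\Omega_ju\in\cE_j$ are mutually orthogonal. Hence
\begin{equation}\label{eq.viaPi}
 \Bigl\|\sum_{j\in J}F_j^{(F)}\Omega_ju\Bigr\|^2
 =\sum_{j\in J}\|F_j^{(F)}\Omega_ju\|^2\le\|\Pi z(u)\|^2 .
\end{equation}
The lower bound in (III) now follows from \eqref{eq.parallel}, and the upper bound
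from \eqref{eq.Pi}.
\end{proof}

By Theorem~\ref{thm.onestep}, part (I) with $m=1$ is the rank statement of
Theorem~\ref{thm.sood}. For longer windows it says that the block GMRES update has
the same rank as $F_i^{(G)}$ exactly when the solvable directions of the
individual iterations together span $\C^L$. This can happen although every $H_j$
in the window is singular.

Parts (II) and (III) are the quantitative counterpart. If block GMRES nearly
stagnates in some direction, then an angle is close to $\pi/2$. By \eqref{eq.tan}
and \eqref{eq.parallel}, every splitting then has a large Galerkin residual in
that direction, relative to the block GMRES residual. Conversely, a single
splitting attains this lower bound in all directions, up to a factor that depends
only on the length of the window. We show in Theorem~\ref{thm.sharp} that the
condition on the $\mu_j$ cannot be weakened.

The window $\{0,\dots,k\}$ gives the block analog of \eqref{eq.CM}.

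\begin{corollary}\label{cor.full}
For every $k\ge0$ there is a splitting of $\C^L$ over $\{0,\dots,k\}$ that
satisfies \eqref{eq.intro} as well as
\begin{align}
 \|F^{(S)}u\|&\le\sqrt{k^2+1}\;\|F_k^{(G)}u\|\qquad\text{for all }u\in\C^L,
 \label{eq.worst}\\
 \bigl\|F^{(S)}(F_k^{(G)})^\dagger\bigr\|_F^2&\le(k+1)\rank F_k^{(G)} .
 \label{eq.mean}
\end{align}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm.main} with $m=k+1$ and $\mu_j=\sqrt m$, and use
\eqref{eq.taufull}. This gives \eqref{eq.intro}, and it gives \eqref{eq.worst}
because $2+(k-1)\min\{k+1,L\}\le k^2+1$. In the proof of the theorem we now have
$\cY=\cM_k$ and $z(u)=F_k^{(G)}u$. Applying \eqref{eq.viaPi} to the columns of
$(F_k^{(G)})^\dagger$ bounds the left side of \eqref{eq.mean} by
$\|\Pi P_{\cM_k}\|_F^2\le\|\Pi\|_F^2$, and \eqref{eq.Pi} applies.
\end{proof}

Inequality \eqref{eq.worst} holds in particular for each of the original
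right-hand sides. Inequality \eqref{eq.mean} says that the factor for $X^{(S)}$ is
still $\sqrt{k+1}$ in the mean square, taken over directions whose block GMRES
residuals form an orthonormal basis of $\cM_k$.

When long stagnation is impossible, a short window suffices, and the constant no
longer depends on $k$.

\begin{corollary}\label{cor.short}
Suppose that $\|p(A)\|\le\rho<1$ for a polynomial $p$ of degree at most $m$ with
$p(0)=1$. For every $k\ge m$ there is a splitting of $\C^L$ over
$\{k-m+1,\dots,k\}$ such that
\[
 \|F^{(S)}u\|\le\sqrt{\frac{1+(m-1)^2}{1-\rho^2}}\;\|F_k^{(G)}u\|
 \qquad\text{for all }u\in\C^L .
\]
If $A$ is Hermitian, possibly indefinite, and $\kappa=\|A\|\|A^{-1}\|$, then for
every $k\ge2$ the window $\{k-1,k\}$ suffices, with the factor
$(\kappa+\kappa^{-1})/\sqrt2$.
\end{corollary}

\begin{proof}
Let $i=k-m$. Each column $n_a$ of $N$ lies in $\K_{i+1}$, so
$n_a-p(A)n_a\in A\K_k$ and $s_a=\|(I-P_{A\K_k})n_a\|\le\rho$. By
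Lemma~\ref{lem.angles}, $\cD_J=\C^L$ and
$\tau(u)^2\le\|F_k^{(G)}u\|^2/(1-\rho^2)$. Now use \eqref{eq.sum}. For Hermitian
$A$, take $p(x)=1-2x^2/(\|A\|^2+\|A^{-1}\|^{-2})$, for which we may take
$\rho=(\kappa^2-1)/(\kappa^2+1)$.
\end{proof}

For $L=1$ and Hermitian $A$, the idea that one of two consecutive Galerkin
iterates must be good goes back to Greenbaum, Druskin and Knizhnerman \cite{GDK}.

The global maximizer in Lemma~\ref{lem.select} is not needed to find a good
splitting. Suppose that a block violates \eqref{eq.blocks} by a factor greater
than $1+\varepsilon$. Its leading singular vectors give an exchange $b_1\to f$
that multiplies $\Delta$ by more than $1+\varepsilon$, and reorthogonalizing within
the blocks does not decrease $\Delta$. Starting from any choice with $\Delta>0$,
this procedure stops after finitely many exchanges. It then gives \eqref{eq.main}
with $(1+\varepsilon)\mu_j$ in place of $\mu_j$. In Arnoldi coordinates it requires
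no further products with $A$.

\subsection{The case of replaced Arnoldi vectors}\label{sec.replace}
In \cite{Sood}, dependent Arnoldi vectors are replaced by random ones, and only a
weaker form of the formula in Theorem~\ref{thm.sood} is obtained afterwards. The
full formula is recovered if the new vectors are treated as additional right-hand
sides.

Let $Z_j$ contain the vectors, if any, that are inserted when $V_{j+1}$ is formed.
The search spaces are then
\[
 \cW_0=\{0\},\qquad \cW_1=\cR([F_0,Z_0]),\qquad
 \cW_{j+1}=\cW_j+A\cW_j+\cR(Z_j)\quad(j\ge1).
\]
The \emph{$j$th extended system} has right-hand side $[B,Z_0,\dots,Z_j]$, initial
approximation $[X_0,0]$ and initial residual $F^{[j]}=[F_0,Z_0,\dots,Z_j]$. Both
methods, and the spaces $\cE_j$ and $\cD_j$, are defined as before with $\cW_j$ in
place of $\K_j$. The first $L$ columns of the iterates are the iterates for
\eqref{eq.AXB}.

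\begin{proposition}\label{prop.replace}
For any choice of the $Z_j$, Theorem~\ref{thm.onestep} holds for the $(j-1)$st
extended system, and Corollary~\ref{cor.full} holds for the $k$th extended system.
\end{proposition}

\begin{proof}
The spaces $\cW_j$ are nested, and induction gives
\begin{equation}\label{eq.W}
 \cW_{j+1}=\cR(F^{[j]})+A\cW_j .
\end{equation}
Besides nestedness, the proof of Theorem~\ref{thm.onestep} uses \eqref{eq.krylov}
only through $\K_j=\cR(F_0)+A\K_{j-1}$ and $\cR(F_0)+A\K_j\subseteq\K_{j+1}$. By
\eqref{eq.W}, both relations hold for the spaces $\cW_l$ with $F^{[j-1]}$ in place
of $F_0$.

Now put $F=F^{[k]}$ and let $j\le k$. If $u\in\cD_j$, then
$Fu\in\cE_j+A\cW_j\subseteq\cW_{j+1}$. So all Galerkin residuals for $u$ lie in
$\cE_j$, and \eqref{eq.shortest} holds. By \eqref{eq.W} we have
$\cE_j\subseteq\cR(F)+A\cW_j$, so the proof of Lemma~\ref{lem.lift} applies. We
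also have $\cW_{k+1}=\cR(F)+A\cW_k$, which gives \eqref{eq.taufull}, and
\eqref{eq.M} at index $k$. The proofs of Theorem~\ref{thm.main}(II),(III) for
$i=-1$ and of Corollary~\ref{cor.full} use nothing else about the search spaces.
\end{proof}

The constants in \eqref{eq.intro} and \eqref{eq.worst} do not depend on the number
of columns, so they are unaffected by the number of replacements.

\section{Examples}\label{sec.examples}
All examples are evaluated exactly, with $X_0=0$. The first two use a block
companion matrix with prescribed residuals, a simple instance of the constructions
in \cite{GPS,KS}.

Let $n=(k+1)L$, partition $I=[E_0,\dots,E_k]$ into blocks of $L$ columns, and let
$\Phi_0,\dots,\Phi_k\in\C^{L\times L}$ be nonsingular. Define
\begin{equation}\label{eq.family}
 B=E_0\Phi_0^{-1},\qquad AE_{j-1}=E_j-B\Phi_j\quad(1\le j\le k),\qquad AE_k=E_0 .
\end{equation}
The range of $A$ contains the columns of every $E_j$, so $A$ is nonsingular. By
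induction, $\cE_j=\cR(E_j)$ for $j\le k$. For $1\le j\le k$, the approximation
$-E_{j-1}\Phi_j^{-1}$ has the residual $E_j\Phi_j^{-1}$, which is orthogonal to
$\K_j$. Thus $\cD_j=\C^L$, and $H_j$ is nonsingular by Theorem~\ref{thm.onestep}.
With \eqref{eq.parallel} we obtain, for any window $J$ ending at $k$,
\begin{equation}\label{eq.familyres}
 F_j^{(F)}=E_j\Phi_j^{-1}\quad(0\le j\le k),\qquad
 \tau(u)^2=u^*\Bigl(\sum_{j\in J}\Phi_j\Phi_j^*\Bigr)^{-1}u .
\end{equation}

\subsection{Sharpness of the splitting theorem}
\begin{theorem}\label{thm.sharp}
Fix $L\ge1$, a window $J$ and numbers $\mu_j>0$. A splitting that satisfies
\eqref{eq.main} exists for every system \eqref{eq.AXB} if and only if
$\sum_{j\in J}\mu_j^{-2}\le1$. The constants in \eqref{eq.intro} and
\eqref{eq.mean} are optimal for all $k$ and $L$. The upper constant in
\eqref{eq.sum} is optimal if $m\le2$ or $L=1$.
\end{theorem}

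\begin{proof}
Sufficiency is Theorem~\ref{thm.main}. For necessity, let
$\sigma^2=\sum_{j\in J}\mu_j^{-2}$, and use \eqref{eq.family} with
$\Phi_j=\mu_j^{-1}I$ for $j\in J$ and $\Phi_j=I$ otherwise. Then
$\tau(u)=\|u\|/\sigma$. Every splitting has a nonzero vector $u$ in some $\cU_j$,
and for this vector
\[
 \|F^{(S)}u\|=\|F_j^{(F)}\Omega_ju\|=\mu_j\|u\|=\sigma\mu_j\tau(u).
\]
So \eqref{eq.main} forces $\sigma\le1$. With equal $\mu_j$, the same computation
shows that the constants in \eqref{eq.intro} and \eqref{eq.sum} are at least
$\sqrt m$. The upper constant in \eqref{eq.sum} equals $\sqrt m$ if $m\le2$ or
$L=1$.

Finally, let $J=\{0,\dots,k\}$ and $\Phi_j=I$ for all $j$. Then
$F_k^{(G)*}F_k^{(G)}=I/(k+1)$. The nonzero singular values of a projector are at
least one, so every splitting satisfies
\[
 \bigl\|F^{(S)}(F_k^{(G)})^\dagger\bigr\|_F^2=(k+1)\sum_j\|\Omega_j\|_F^2
 \ge(k+1)\sum_j\rank\Omega_j=(k+1)L .\qedhere
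\]
\end{proof}

\subsection{A limit for the assembled approximation}
One might hope that \eqref{eq.worst} holds with $\sqrt{k+1}$. This question
contains the submatrix problem of Goreinov, Tyrtyshnikov and Zamarashkin
\cite{GTZ}. For $U\in\C^{k\times L}$ with orthonormal columns, let $t(U)$ be the
least value of $\|U_T^{-1}\|$ over the nonsingular submatrices $U_T$ formed by a
set $T$ of $L$ rows.

\begin{proposition}\label{prop.gtz}
For every $t<t(U)$ there is a system, with no breakdown through iteration $k$ and
with $H_1,\dots,H_k$ nonsingular, for which every splitting over $\{0,\dots,k\}$
has a direction $u$ with $\|F^{(S)}u\|>t\,\|F_k^{(G)}u\|$.
\end{proposition}

\begin{proof}
Let $\Psi_0=0$, and for $j\ge1$ let $\Psi_j\in\C^{L\times L}$ have first column
$U(j,:)^*$ and all other columns zero. For small $\varepsilon>0$ the matrices
$\Phi_j=\Psi_j+\varepsilon I$ are nonsingular; use them in \eqref{eq.family}. Put
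$\Psi=[\Psi_0,\dots,\Psi_k]$, $\Phi=[\Phi_0,\dots,\Phi_k]$ and
$\delta=\|\Phi-\Psi\|=\varepsilon\sqrt{k+1}<1$. Since $\Psi\Psi^*=I$,
\eqref{eq.familyres} gives $\|F_k^{(G)}u\|\le\|u\|/(1-\delta)$.

For any splitting, $\Phi F^{(S)}=I$, and
$\cE'=\cR(F^{(S)})=\bigoplus_jE_j\Phi_j^{-1}\cU_j$ has dimension $L$. Choose a set
$T\subseteq\{1,\dots,k\}$ of size $L$ that contains every $j\ge1$ with
$\cU_j\neq\{0\}$. Then $U_T^*U_T-\Psi P_{\cE'}\Psi^*$ is positive semidefinite. So
the restriction of $\Psi$ to $\cE'$ has smallest singular value at most $1/t(U)$.
Hence there is a unit vector $z=F^{(S)}u$ with
$\|u\|=\|\Phi z\|\le1/t(U)+\delta$. For this $u$,
\[
 \frac{\|F^{(S)}u\|}{\|F_k^{(G)}u\|}\ge\frac{1-\delta}{1/t(U)+\delta},
\]
and the right side exceeds $t$ when $\varepsilon$ is small.
\end{proof}

Nesterenko \cite[Proposition~1]{Nest} proved that for every $k$ divisible by $4$
there is a $U\in\C^{k\times2}$ with orthonormal columns and
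$t(U)^2=(3+\sqrt3)k/4$. This exceeds $k+1$ for $k\ge8$. Thus, already for $L=2$
and complex data, the constant $\sqrt{k+1}$ of \eqref{eq.intro} cannot be carried
over to \eqref{eq.worst}.

\subsection{Partial stagnation at every iteration}
Our last example shows a splitting at work for a well-conditioned Hermitian
matrix. Let $T_1$ be symmetric tridiagonal of order $2q$, with zero diagonal and
off-diagonal entries $4,1,4,\dots,1,4$. Let $T_2$ be symmetric tridiagonal of order
$2q+1$, with diagonal $2,\frac12,0,\dots,0$ and off-diagonal entries
$1,4,\dots,1,4$. Set
\[
 A=\begin{bmatrix}T_1&0\\0&T_2\end{bmatrix},\qquad
 B=\begin{bmatrix}e_1&e_1\\e_1&-e_1\end{bmatrix}.
\]
Deleting the entries of $A$ equal to $1$ is a perturbation of norm one. It leaves
diagonal blocks of order at most two, with singular values in $[2,\frac92]$. So the
singular values of $A$ lie in $[1,\frac{11}2]$.

Let $1\le j<2q$. The matrix $H_j$ is unitarily similar to the direct sum of the
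leading $j\times j$ submatrices of $T_1$ and $T_2$. For a tridiagonal matrix with
diagonal entries $\alpha_j$ and off-diagonal entries $\beta_j$, the leading minors
satisfy $d_j=\alpha_jd_{j-1}-\beta_{j-1}^2d_{j-2}$. Those of $T_1$ therefore vanish
exactly for odd $j$, and those of $T_2$ exactly for even $j$. So every such $H_j$
is singular.

A null vector of an unreduced symmetric tridiagonal matrix has a nonzero first
entry, so $e_1$ is not in the range of the singular submatrix. Consequently,
\[
 \cD_j=\operatorname{span}\{(1,-1)^T\}\quad(j\text{ odd}),\qquad
 \cD_j=\operatorname{span}\{(1,1)^T\}\quad(j\text{ even}).
\]
Neither column of $B$ has a Galerkin solution at any of these iterations.
Nevertheless, for $2\le k<2q$ the splitting $\C^2=\cD_{k-1}\oplus\cD_k$ is the only
one over $\{k-1,k\}$. By Corollary~\ref{cor.short}, it gives an approximation within
a factor $4.1$ of block GMRES.

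The difficulty persists when all the projected matrices are nonsingular. Replace
$A$ by $A+\varepsilon I$ with $\varepsilon>0$ small. Then $\kappa\le6$ and
$H_1,\dots,H_{2q-1}$ are nonsingular. Each column of $F_j^{(F)}$ has norm at least
$\beta_1\cdots\beta_j/|d_j(\varepsilon)|$, where $d_j(\varepsilon)$ is the minor
that vanishes at $\varepsilon=0$. So for small $\varepsilon$, the best block FOM
residual of either column among iterations $0,\dots,2q-1$ is the initial one.
Meanwhile, powers of the quadratic polynomial in the proof of
Corollary~\ref{cor.short} give
$\|F_k^{(G)}u\|\le(35/37)^{\lfloor k/2\rfloor}\|Bu\|$.

\section{Conclusions}\label{sec.conclusions}
We have extended the relationship between block GMRES stagnation and block FOM from
one iteration to any window of iterations, with no restriction on breakdown or on
singular projected matrices. The solvable directions can be distributed among the
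iterations so that every component satisfies the bound known for one right-hand
side. The admissible constants are exactly those with $\sum_j\mu_j^{-2}\le1$,
whatever the block size.

Two questions about the assembled approximation remain open. First, we have not
determined the best constant in \eqref{eq.sum} for $m\ge3$ and $L\ge2$. By
Proposition~\ref{prop.gtz}, any upper bound for it also bounds the complex
submatrix problem of \cite{GTZ}. Second, we do not know whether some splitting
always satisfies $\|F^{(S)}\|_F\le\sqrt{k+1}\,\|F_k^{(G)}\|_F$. Inequality
\eqref{eq.mean} gives this when the columns of $F_k^{(G)}$ are orthogonal and of
equal norm.

\end{document}
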